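\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ls}{L_{\mathrm{str}}}
\newcommand{\Lc}{L_{\mathrm{coef}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Minimax Inference in Gaussian-Design Logistic and Probit Regression When the Maximum Likelihood Estimate Does Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a binary regression has many covariates and a strong signal, a hyperplane separates cases from controls and the maximum likelihood estimate does not exist. In logistic regression with $n$ observations, $p$ Gaussian covariates and a linear predictor of standard deviation $R\ge2$, this happens once $n\ll Rp$. We determine how much such data reveal about the size of the coefficients, in logistic and probit models with no intercept and no sparsity. For centered Gaussian covariates with unknown covariance and $2\le p\le\kappa n$, where $\kappa<1$ is fixed, the minimax relative error for $R$ has order
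\[
\min\Big\{1,\ \sqrt{R/n}+R^2p^{3/2}/n^2\Big\}.
\]
Consistent estimation is therefore possible exactly when $n\gg Rp^{3/4}$, which reaches a factor $p^{1/4}$ into the separated region. We also find the order of the shortest honest fixed-length confidence interval for one coefficient. A linear program followed by one least squares fit attains both rates. The lower bounds hold for every centered, smooth, strongly log-concave design, and we attain them for such designs when $p\le n^{2/3}$ and $R\ge n^{1/3}$. For $p\ge n/2$ and a known Gaussian design, the relative error has order $\min\{1,R^2\sqrt p/n\}$.
\end{abstract}

\section{Introduction}

Joint models of many risk factors are often fitted to samples of modest size, and maximum likelihood estimation (MLE) can then break down. \citet{xia2020} met this problem in a lung cancer study. Among 297 non-smokers with 107 predictors, one fitted log odds ratio was $-19.64$ with a standard error above 3,400. In several of their simulations with $p<n$, the MLE diverged. Divergence occurs when a hyperplane separates the two outcome groups \citep{albert1984}. A separated sample is fitted perfectly by a deterministic rule, so the likelihood places no upper limit on the size of the effects.

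One response is to assume sparsity and de-bias the lasso \citep{vdg2014,cai2023}. \citet{xia2020} argued that sparsity of the inverse information matrix is hard to justify, and removed it for $p<n$ by inverting the sample Hessian. Their theorem still needs sparse coefficients, a bounded linear predictor and $p^2\log p/n\to0$. It thus leaves out the separated samples for which an alternative to the MLE is most needed.

A second line of work studies the effect of the signal strength $R$, the standard deviation of the linear predictor. For Gaussian covariates, \citet{candes2020} found the separation boundary when $R$ and $p/n$ are fixed. \citet{chardon2024} showed that in general it lies at $n\asymp Rp$. The direction of the coefficient vector can be estimated on both sides of this boundary \citep{hsu2024,kuchel2024}. Odds ratios, however, also require its length. In the separated regime, \citet{kuchel2024} show only that their fitted length is large. Recently \citet{chen2026} proved that the minimax relative error for $R$ is $\sqrt{R/n}$ for a standard Gaussian design, provided $n\gtrsim Rp$.

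A third line uses moments and never computes the MLE \citep{balcan2012,kong2018,chen2024}. For fixed $R$ and a known Gaussian design, such methods are consistent once $n\gg\sqrt p$, whether or not the data are separated. Their accuracy deteriorates quickly with the signal: the basic error bound tends to zero only if $n\gg R^4+R^2\sqrt p$. For $R\ge p^{1/3}$, we know of no earlier guarantee of consistency when $n\ll Rp$.

We ask how far past separation the size of the effects can be inferred, and how precisely. We consider logistic and probit models without an intercept, with $R\ge2$ and no sparsity. Put
\begin{equation}\label{eq:rho}
\rho=\sqrt{\frac Rn}+\frac{R^2p^{3/2}}{n^2}.
\end{equation}
For centered Gaussian covariates with unknown covariance and $2\le p\le\kappa n$, $\kappa<1$, we prove that the minimax relative error for $R$ has order $\min(1,\rho)$. For a standardized coefficient of size at most $B\le R/2$, the shortest honest fixed-length interval has length of order
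\begin{equation}\label{eq:coef}
\min\Big\{B,\ \sqrt{\frac Rn}+\frac{R\sqrt p}{n}+B\rho\Big\}.
\end{equation}
The same rates hold for smooth strongly log-concave designs when $p\le n^{2/3}$ and $R\ge n^{1/3}$.

The threshold $n\asymp Rp^{3/4}$ has a simple heuristic reading. A separated sample locates the true boundary to within about $p/n$, and about $p$ observations lie that close to it. From $p$ observations, a squared error of order $(p/n)^2$ can be measured to relative accuracy $p^{-1/2}$. The latent noise variance $R^{-2}$ should therefore be visible when it exceeds $p^{3/2}/n^2$.

The main difficulty is to show that no procedure does better. This means comparing two mixtures over the unknown direction, although the data are highly informative about that direction. We avoid computing the mixture likelihood. Instead we construct movements of the coefficient vector that imitate the latent noise at all observations near the boundary, and bound their cost by Gaussian integration by parts.

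Section 2 sets up the problem. Section 3 treats $p\ge n/2$. Section 4 contains the estimators and the main results for $p<n$. Section 5 discusses their scope. All proofs are in the Appendix.

\section{Background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the root sum of squares of the entries of an array. Fix an error probability $\alpha\in(0,1/4]$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha$ and on the constants $\kappa$ and $K$ introduced below. A quantity is $\OP(r)$ if, for every $\alpha'>0$, it is at most $Cr$ in absolute value with probability at least $1-\alpha'$, where $C$ may also depend on $\alpha'$.

Fix $K\ge1$. A density $e^{-\Psi}$ is called \emph{regular} if $\Psi$ is twice continuously differentiable and
\[
K^{-1}I\preceq\nabla^2\Psi\preceq KI .
\]
This is what we mean by smooth and strongly log-concave. The standard Gaussian density is regular.

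\subsection{Binary regression}

We observe $n\ge2$ independent copies of $(x,y)$, where $x\in\mR^p$, $p\ge2$, has mean zero and nonsingular covariance $\Sigma$, and
\[
y=1\{x^T\beta+\eps>0\}.
\]
The noise $\eps$ is independent of $x$. Throughout, its known density $f$ is either standard logistic or standard normal. The signal strength is $\|\beta\|_\Sigma=(\beta^T\Sigma\beta)^{1/2}$. With $\sigma=1/\|\beta\|_\Sigma$, $\theta=\sigma\beta$ and $s=2y-1$, the model reads
\[
s=\sign(x^T\theta+\sigma\eps),\qquad \theta^T\Sigma\theta=1 .
\]
We take $\sigma\in[0,1]$. The value $\sigma=0$ corresponds to deterministic outcomes.

For Gaussian $x$, conditioning on $x^T\theta$ and $\eps$ gives
\begin{equation}\label{eq:chow}
\E(sx)=m(\sigma^2)\,\Sigma\theta,\qquad m(v)=m_0\,\E e^{-v\eps^2/2},\qquad m_0=\sqrt{2/\pi}.
\end{equation}
On $[0,1]$, both $m$ and $-m'$ are bounded above and away from zero. For a real number $q$, let $\mathcal V(q)$ be the $v\in[0,1]$ that minimizes $|m(v)^2-q|$. Then
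\begin{equation}\label{eq:inv}
|\mathcal V(q)-\sigma^2|\le C\,|q-m(\sigma^2)^2|.
\end{equation}

\subsection{Minimax lengths}

Let $R\ge2$ and $0<B\le R/2$. Let $\mathcal D$ be a family of covariate laws, normalized so that $(\Sigma^{-1})_{11}\le1$. Consider all models with covariate law in $\mathcal D$ and
\begin{equation}\label{eq:class}
R/2\le\|\beta\|_\Sigma\le2R,\qquad|\beta_1|\le B .
\end{equation}
Define $\Ls(\mathcal D)$ as the infimum of all $r$ for which some estimator is within $r$ of $\|\beta\|_\Sigma$ with probability at least $1-\alpha$ under every such model. Define $\Lc(\mathcal D)$ in the same way for $\beta_1$. These are minimax errors, and also the smallest half-lengths of honest fixed-length confidence intervals.

\section{The ``large $p$, small $n$'' scenario}

Suppose the design is Gaussian with known covariance, so that we may take $\Sigma=I$. By \eqref{eq:chow},
\begin{equation}\label{eq:ustat}
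\widehat q_U=\frac1{n(n-1)}\sum_{i\ne j}s_is_j\,x_i^Tx_j
\end{equation}
is unbiased for $m(\sigma^2)^2$. This statistic is well known \citep{balcan2012,kong2018}. The new part of the next theorem is the lower bound, which is sharp in $R$ as well as in $n$ and $p$.

\begin{theorem}\label{thm:largep}
If $p\ge n/2$, then
\[
\Ls(\{N(0,I_p)\})\asymp R\,\min\{1,\ R^2\sqrt p/n\}.
\]
\end{theorem}

When $p\ll n$, the statistic \eqref{eq:ustat} has fluctuations of order $n^{-1/2}$. These hide the effect of $\sigma^2$ once $R\gg n^{1/4}$. The next section removes most of this variation by subtracting a fitted classifier.

\section{The ``large $n$, diverging $p$'' scenario}

From now on $p<n$ and $\Sigma$ is unknown. The relevant scale is
\[
\nu=\sigma+p/n .
\]
We work under one of two conditions.
\begin{itemize}
\item[(C1)] $x\sim N(0,\Sigma)$, and $p\le\kappa n$ for a constant $\kappa\in(0,1)$.
\item[(C2)] $\Sigma^{-1/2}x$ has an unknown regular density, $p\le n^{2/3}$, and $\sigma\le2n^{-1/3}$.
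\end{itemize}
Neither condition restricts the eigenvalues of $\Sigma$ or asks for any sparsity. When $p\le n^{2/3}$, (C2) covers the whole range $\|\beta\|_\Sigma\ge n/p$.

\subsection{De-biasing a fitted classifier}

Set aside a pilot sample of size $n_0=\lfloor(1-\kappa)n/2\rfloor$ under (C1), or $n_0=\lfloor n/2\rfloor$ under (C2). Write $\bP_0$ for the average over this sample, and $\bP_1$ for the average over the main sample of the other $n_1=n-n_0$ observations. Let $\widehat\gamma=\bP_0(sx)$. Using only the pilot sample, choose any solution $\widehat b$ of the linear program
\begin{equation}\label{eq:lp}
\text{minimize}\quad \ell(b)=\bP_0(-s\,x^Tb)_+\qquad\text{subject to}\quad\widehat\gamma^Tb=1 .
\end{equation}
A solution exists almost surely, whether or not the data are separated. The normalization is borrowed from \citet{plan2013}. On the main sample, put
\[
e_i=s_i-\sign(x_i^T\widehat b),\qquad \widehat\varsigma^{\,2}=\bP_1(x^T\widehat b)^2 .
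\]

\paragraph{Under (C1).} Regress $e$ on $x$ by least squares in the main sample. Let $\widehat\Delta$ be the coefficient vector and $\mathrm{RSS}$ the residual sum of squares. Define
\begin{equation}\label{eq:est1}
\begin{gathered}
\widehat q=m_0^2+\frac{2m_0}{\widehat\varsigma}\,\bP_1(e\,x^T\widehat b)+\Big\{\bP_1e^2-\frac{\mathrm{RSS}}{n_1-p}\Big\},\\
\widehat v=\mathcal V(\widehat q),\qquad
\widehat\theta=\frac{m_0\widehat b/\widehat\varsigma+\widehat\Delta}{m(\widehat v)} .
\end{gathered}
\end{equation}
As in \citet{xia2020}, the correction $\widehat\Delta$ inverts a sample matrix directly. The term in braces estimates the part of the bias that is quadratic in the pilot error. For separated data this part can be much larger than $\sigma^2$ itself.

\citet{chen2026} make a quadratic correction of the same kind, starting from the MLE and using a U-statistic that needs $\Sigma$ to be known. Our version uses classification residuals, so it needs no initial estimate of the scale. It estimates the quadratic term by the classical adjusted explained variance, so it does not need $\Sigma$.

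\paragraph{Under (C2).} Identity \eqref{eq:chow} is no longer available, and we work near the fitted boundary. Let $h=n^{-1/6}$ and $t_i=x_i^T\widehat b$. Let $\mathcal I$ be the set of main-sample indices with $|t_i|\le h$, and let $N=|\mathcal I|$. For $i\in\mathcal I$ put
\[
Y_i=he_i,\qquad W_i=2h|t_ie_i| .
\]
Let $\widehat\delta$ minimize $\sum_{\mathcal I}(Y_i-x_i^Td)^2$ subject to $\widehat\gamma^Td=0$, and let $H$ be the hat matrix of this fit. Define
\begin{equation}\label{eq:est2}
\begin{gathered}
Q=\frac{\sum_i(1-H_{ii})W_i-\sum_{i\ne j}H_{ij}Y_iY_j}{N-p+1},\\
\widehat v=\frac{Q}{\widehat\varsigma^{\,2}\Var(\eps)}\ \text{ clipped to }[0,1],\qquad
\widehat\theta=\frac{\widehat b+\widehat\delta}{\widehat\varsigma}.
\end{gathered}
\end{equation}
If $N<p$, set both estimates to zero. The variable $Y_i$ is the special regressor transformation of \citet{lewbel2000}, with the fitted index as the special regressor. The separate treatment of the diagonal is in the spirit of \citet{kline2020}.

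In both cases $\widehat v$ estimates $\sigma^2$, and $\widehat\theta/\sqrt{\widehat v}$ estimates $\beta$ when $\widehat v>0$.

\subsection{Theoretical results}

For $a\in\mR^p$ write $|a|_*=(a^T\Sigma^{-1}a)^{1/2}$.

\begin{theorem}\label{thm:upper}
Assume (C1) and use \eqref{eq:est1}, or assume (C2) and use \eqref{eq:est2}. There are constants $C$ and $n_*$ such that, for $n\ge n_*$ and every fixed $a\in\mR^p$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:upper}
|\widehat v-\sigma^2|\le C\,\frac{\nu^{3/2}}{\sqrt n},\qquad
|a^T\widehat\theta-a^T\theta|\le C\Big(|a|_*\sqrt{\frac\nu n}+\frac{|a^T\theta|}{\sqrt{n\nu}}\Big).
\end{equation}
\end{theorem}

The next theorem is the converse. It applies to each regular design separately, even when that design is known.

\begin{theorem}\label{thm:lower}
Let $P_x$ be a centered law on $\mR^p$ with identity covariance and a regular density. If $n\ge p$, then, with $\rho$ as in \eqref{eq:rho},
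\[
\Ls(\{P_x\})\gtrsim R\min(1,\rho),\qquad
\Lc(\{P_x\})\gtrsim\min\Big\{B,\ \sqrt{\frac Rn}+\frac{R\sqrt p}n+B\rho\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $n\ge n_*$, and suppose that one of the following holds.
\begin{itemize}
\item[(i)] $p\le\kappa n$, and $\mathcal D$ consists of all centered Gaussian laws with $(\Sigma^{-1})_{11}\le1$.
\item[(ii)] $p\le n^{2/3}$, $R\ge n^{1/3}$, and $\mathcal D$ consists of all centered laws with $(\Sigma^{-1})_{11}\le1$ for which $\Sigma^{-1/2}x$ is regular.
\end{itemize}
Then $\Ls(\mathcal D)\asymp R\min(1,\rho)$, and $\Lc(\mathcal D)$ has the order \eqref{eq:coef}.
\end{corollary}

Intervals of this order can be built without knowing $R$ or $B$. Let $\widehat a^{\,2}=a^T(\bP_1xx^T)^{-1}a$. Call a pair $(u,v)\in\mR\times(0,1]$ admissible if \eqref{eq:upper} holds with $(a^T\theta,\sigma^2,\nu,|a|_*)$ replaced by $(u,\,v,\,\sqrt v+p/n,\,C'\widehat a)$. Let $\mathcal J$ be the smallest interval that contains $u/\sqrt v$ for all admissible pairs.

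\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:upper}, let $R=\|\beta\|_\Sigma<\infty$. For a suitable constant $C'$, the following holds with probability at least $1-2\alpha$. The interval $\mathcal J$ contains $a^T\beta$, and if $\rho\le c$ its length is at most
\[
C\Big\{|a|_*\Big(\sqrt{\frac Rn}+\frac{R\sqrt p}n\Big)+|a^T\beta|\,\rho\Big\}.
\]
\end{corollary}

\begin{remark}
Under (C1) there are three regimes. For the logistic link, the entries of the second column hold with high probability by Theorems 1 and 2 of \citet{chardon2024}.
\begin{center}
\begin{tabular}{lll}
\hline
Sample size & MLE & Relative error for $R$\\ \hline
$n\gg Rp$ & exists & $\sqrt{R/n}$\\
$Rp^{3/4}\ll n\ll Rp$ & does not exist & $R^2p^{3/2}/n^2$\\
$n\ll Rp^{3/4}$ & does not exist & bounded away from zero\\ \hline
\end{tabular}
\end{center}
For the logistic link with known $\Sigma$, the first row is the result of \citet{chen2026}. As an example, take $R\asymp\sqrt p$ and $B\asymp1$, the scaling produced by $p$ effects of constant size. The MLE is lost when $p\gg n^{2/3}$, while honest intervals for a coefficient can shrink to zero exactly when $p\ll n^{4/5}$.
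\end{remark}

\begin{remark}
The third regime has a stronger interpretation. Suppose $n\ge p\to\infty$ and $n/(Rp^{3/4})\to0$. Lemma~\ref{lem:tv} gives a prior on the coefficients under which the data are within $o(1)$ in total variation of data with no noise at all. Yet the noise is expected to reverse order $n/R$ outcomes, and this number may be nearly $p^{3/4}$.
\end{remark}

\begin{remark}
Under (C1), an interval for the signal strength can be calibrated without unspecified constants. Suppose $p\le n_0$, and choose the solution of \eqref{eq:lp} with the smallest $\bP_0(x^Tb)^2$. Then $\widehat v$ is unchanged by invertible linear transformations of the covariates. For a given link and split, its law depends only on $(n,p,\sigma)$. Inverting the quantiles of $|\widehat v-\sigma^2|$, which can be simulated, gives finite-sample coverage.
\end{remark}

\section{Discussion}

In the models studied here, separation marks the point where the classical standard error $\sqrt{R/n}$ stops being attainable. For Gaussian designs with $p\le\kappa n$, the size of the signal can still be estimated consistently, down to $n\asymp Rp^{3/4}$. Direct inversion of a sample matrix, which \citet{xia2020} recommended for $p<n$, is enough to reach this limit once the quadratic bias is also estimated. The rates are the same for the logistic and probit links.

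Several restrictions remain. We assume centered continuous covariates and no intercept, so genotype data are not covered. The results identify orders of magnitude and not constants, and we have not studied numerical performance. The lower bounds concern unrestricted coefficient vectors, and sparse models may allow more. Finally, for non-Gaussian regular designs we do not know whether Theorem~\ref{thm:lower} is sharp outside the range in (C2).

\appendix
\section*{Appendix: Lemmas and Proofs}

Replacing $x$ by $\Sigma^{-1/2}x$ maps solutions of \eqref{eq:lp} to solutions, leaves $\widehat v$ unchanged, and transforms $\widehat\theta$ in the same way as $\theta$. We therefore take $\Sigma=I$ throughout, so that $|a|_*=\|a\|$.

We use some standard facts about regular densities; see \citet{saumard2014} and \citet{ledoux2001}. Regularity passes to products and to conditional laws on affine subspaces. It also passes to marginals on subspaces. There the lower Hessian bound is Pr\'ekopa's theorem, and the upper bound holds because the marginal Hessian is a conditional mean of $\nabla^2\Psi$ minus a conditional covariance. The covariance of a regular vector lies between $K^{-1}I$ and $KI$. Every 1-Lipschitz function of it is sub-Gaussian about its mean, with variance proxy $K$.

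\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(a)] A regular density on $\mR^d$ is at most $(K/2\pi)^{d/2}$. If $d\le2$ and its mean is $\mu$, its value at $w$ lies between $ce^{-C\|w-\mu\|^2}$ and $Ce^{-c\|w-\mu\|^2}$.
\item[(b)] Let $x$ be centered and regular, and let $\omega$ be its projection on a subspace of dimension at most two. Let $F$ be continuously differentiable and 1-Lipschitz, with $\E F(x)=0$. Given $\omega$, the variable $F(x)$ is sub-Gaussian with variance proxy $K$, and $|\E\{F(x)\mid\omega\}|\le C(1+\|\omega\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
At the mode $w_0$ the gradient of $\Psi$ vanishes, so
\[
\|w-w_0\|^2/(2K)\le\Psi(w)-\Psi(w_0)\le K\|w-w_0\|^2/2 .
\]
Integration shows that the density at $w_0$ lies between $(2\pi K)^{-d/2}$ and $(K/2\pi)^{d/2}$. For $d\le2$ it also gives $\|\mu-w_0\|\le C$. This proves (a).

In (b), the conditional law is regular, which gives the first claim. The derivative of $\E(F\mid\omega)$ in a unit direction $u$ is $\E(\partial_uF\mid\omega)-\Cov(F,\partial_u\Psi\mid\omega)$. It is at most $1+K^2$ in absolute value, because $\partial_u\Psi$ is $K$-Lipschitz. Thus $\E(F\mid\omega)$ is a Lipschitz function of $\omega$ with mean zero, and the bound follows.
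\end{proof}

\begin{lemma}\label{lem:pilot}
Let $x$ be regular. If $\nu$ is below a small constant, then with probability at least $1-\alpha/2$ we have $\|\widehat\gamma\|\le2$ and $\lambda:=\widehat\gamma^T\theta\ge c$, and every solution of \eqref{eq:lp} satisfies
\[
\theta=\lambda(\widehat b+\delta),\qquad\widehat\gamma^T\delta=0,\qquad\|\delta\|\le C\nu .
\]
\end{lemma}

\begin{proof}
Write $x=u\theta+z$ with $z\perp\theta$. Since $u$ has a bounded density,
\[
\E\ell(\theta)\le\E\big[|u|\,1\{|u|\le\sigma|\eps|\}\big]\le C\sigma^2 .
\]
Also $\|\E\widehat\gamma\|\le1$, $\E\|\widehat\gamma-\E\widehat\gamma\|^2\le p/n_0$, and $\theta^T\E\widehat\gamma=\E|u|-2\E\ell(\theta)$. For small $\nu$, Markov's inequality gives $\|\widehat\gamma\|\le2$, $\lambda\ge c$ and $\ell(\theta)\le C_1\nu^2$ with probability at least $1-\alpha/4$.

Let $r=M\nu\le1$, where $M$ is a large constant. Let $J$ be the set of pilot indices with $|u_i|\le r$. By Chebyshev's inequality, $|J|\ge cn_0r\ge c'Mp$ with probability at least $1-C/M$.

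Condition on all the $(u_i,s_i)$. The $z_i$, $i\in J$, are independent and regular, with bounded means. By Lemma~\ref{lem:reg}, $(-s_iz_i^Td-1)_+$ has mean at least a positive constant for each unit $d\perp\theta$. By symmetrization and contraction, the expected supremum over $d$ of the deviation of their average from its mean is at most $C\sqrt{p/|J|}\le C/\sqrt M$. For large $M$ we conclude that, with probability at least $1-\alpha/4$,
\[
\ell(\theta+rd)\ge c_2r^2\qquad\text{for all unit }d\perp\theta ,
\]
where $c_2$ does not depend on $M$. Enlarge $M$ so that $C_1\nu^2\le c_2r^2/2$.

Write $\widehat b=b_1\theta+w$ with $w\perp\theta$. As $\theta/\lambda$ is feasible, $\ell(\widehat b)\le C\ell(\theta)$. The function $\ell$ is positively homogeneous and subadditive. So if $\|w\|/r\ge b_1$, then
\[
c_2r\|w\|\le\ell\Big(\frac{\|w\|}r\theta+w\Big)\le\ell(\widehat b)+\Big(\frac{\|w\|}r-b_1\Big)\ell(\theta)
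\le\Big(C+\frac{\|w\|}r+|b_1|\Big)\frac{c_2r^2}2 .
\]
This gives $\|w\|\le r(C+|b_1|)$, which also holds trivially when $\|w\|/r<b_1$. The constraint in \eqref{eq:lp} gives $|b_1\lambda-1|\le2\|w\|$. For small $r$ these two bounds imply $|b_1|\le C$ and $\|w\|\le Cr$. Finally, $\delta=\theta/\lambda-\widehat b=(1/\lambda-b_1)\theta-w$ has the stated properties.
\end{proof}

The next lemma is the usual bound for the Gaussian divergence operator; see \citet{nourdin2012}.

\begin{lemma}\label{lem:ibp}
Let $\zeta\sim N(0,I_d)$. Let $\Phi$, $b$ and $M$ be smooth functions of $\zeta$ with values in $[0,1]$, in $\mR^d$ and in the symmetric $d\times d$ matrices. Suppose that they and all their derivatives are bounded. Then
\begin{align*}
\{\E\langle b,\nabla\Phi\rangle\}^2&\le\E\|b\|^2+\E\|\nabla b\|_F^2,\\
\{\E\langle M,\nabla^2\Phi\rangle\}^2&\le2\E\|M\|_F^2+4\E\|\nabla M\|_F^2+\E\|\nabla^2M\|_F^2 .
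\end{align*}
\end{lemma}

\begin{proof}
The adjoint of $\partial_i$ is $\partial_i^*=\zeta_i-\partial_i$, and $\partial_i\partial_j^*=\partial_j^*\partial_i+1\{i=j\}$. The two expectations on the left equal $\E(\Phi\sum\partial_i^*b_i)$ and $\E(\Phi\sum\partial_i^*\partial_j^*M_{ij})$. The commutation rule gives
\begin{align*}
\E\Big(\sum\partial_i^*b_i\Big)^2&=\E\|b\|^2+\E\sum\partial_jb_i\,\partial_ib_j,\\
\E\Big(\sum\partial_i^*\partial_j^*M_{ij}\Big)^2&=2\E\|M\|_F^2+4\E\sum\partial_kM_{ij}\,\partial_jM_{ik}+\E\sum\partial_k\partial_lM_{ij}\,\partial_i\partial_jM_{kl}.
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now define the mixtures used in the lower bounds. Let $x$ be regular and $d=p-1$. Write the $n\times p$ design matrix as $X=[X_1,\sqrt d\,Z]$, where $X_1$ is its first column. Draw $\zeta\sim N(0,I_d)$ independently of everything else. For $t,\sigma\in[0,1]$ put
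\[
g=tX_1+Z\zeta+\sigma(\eps_1,\dots,\eps_n)^T ,
\]
and let $P_{t,\sigma}$ be the law of $(X,\sign g)$. For $\sigma>0$, this is the law of the data under the prior
\begin{equation}\label{eq:prior}
\beta=\sigma^{-1}\big(t,\ \zeta^T/\sqrt d\,\big)^T .
\end{equation}
Let $k=\lfloor p/16\rfloor$ and $0<\tau\le k/n$. Define
\[
A=\{i:|g_i|<2\tau\},\qquad A'=\{i:|g_i|\le4\tau\}.
\]
Let $\omega_i\in\mR^2$ hold the coordinates of $x_i$ along the first axis and along $(0,\zeta^T)^T/\|\zeta\|$. With $Z_A$ denoting the rows of $Z$ indexed by $A$, put
\[
\Gamma=2+\frac1k\sum_{i\in A'}(1+\|\omega_i\|^2+\eps_i^2)+\|Z_{A'}\|+\|(Z_AZ_A^T)^{-1}\|\,1\{1\le|A|\le2k\}.
\]

\begin{lemma}\label{lem:mom}
For each integer $j\ge1$ there are constants $p_j$ and $C_j$ such that, for $p\ge p_j$ and all $t,\sigma\in[0,1]$,
\[
\E|A'|\le Cn\tau,\qquad\E\Gamma^j\le C_j .
\]
If $x$ is Gaussian and $n\le p/8$, then also $\E\|(ZZ^T)^{-1}\|^j\le C_j$.
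\end{lemma}

\begin{proof}
Let $\varrho=\|\zeta\|/\sqrt d$. Its negative moments of any fixed order are bounded for large $p$. We have $g_i=t\omega_{i1}+\varrho\,\omega_{i2}+\sigma\eps_i$. Given $\zeta$, the density of $\omega_i$ is at most $Ce^{-c\|\omega\|^2}$. Given also $\omega_{i1}$ and $\eps_i$, the event $i\in A'$ confines $\omega_{i2}$ to an interval of length $8\tau/\varrho$. Hence, for each $l\ge0$,
\[
\E\big[(1+\|\omega_i\|^2+\eps_i^2)^l\,1\{i\in A'\}\mid\zeta\big]\le C_l\,\tau/\varrho .
\]
The case $l=0$ bounds $\E|A'|$. The terms of the sum in $\Gamma$ are conditionally independent. Expanding its $j$th power bounds its conditional moment by $C_j(1+n\tau/\varrho)^j$. Since $n\tau\le k$, the second term of $\Gamma$ has bounded moments.

Now condition on $\zeta$ and all the $(\omega_i,\eps_i)$, which fixes $A$ and $A'$. The other $p-2$ coordinates of the $x_i$ form independent regular vectors $x_i^\perp$. By Lemma~\ref{lem:reg}(b), their means have norm at most $C(1+\|\omega_i\|)$. By the usual net bound \citep{vershynin2010}, the matrix of the centered $x_i^\perp$, $i\in A'$, has norm at most $C(\sqrt p+\sqrt{|A'|}+u)$ with probability at least $1-2e^{-u^2}$. The rest of $\sqrt d\,Z_{A'}$ has squared Frobenius norm at most $C\sum_{A'}(1+\|\omega_i\|^2)$. So $\|Z_{A'}\|$ has bounded moments.

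Suppose $1\le|A|\le p/8$, and let $G$ have rows $x_i^\perp$, $i\in A$. Then $d\,Z_AZ_A^T\succeq GG^T$. For a unit vector $w$, the vector $G^Tw$ is a marginal of a regular product law. By Lemma~\ref{lem:reg}(a), the probability that $\|G^Tw\|\le2u\sqrt p$ is at most $(Cu)^{p-2}$. For $u\le1$, a $u^2$-net of the unit sphere of $\mR^A$ gives
\[
\bP\{\lambda_{\min}(GG^T)\le u^2p,\ \|G\|\le\sqrt p/u\}\le(3/u^2)^{p/8}(Cu)^{p-2}\le(C'u)^{p/2}.
\]
By the preceding paragraph, the unconditional probability that $\|G\|>\sqrt p/u$ is at most $C_lu^l$, for any fixed $l$ and large $p$. Taking $l=2j+1\le p/2$ bounds the $j$th moment of the last term of $\Gamma$. The same net argument applied to all $n$ rows proves the final claim.
\end{proof}

The following lemma is the key step.

\begin{lemma}\label{lem:tv}
There is a constant $p_0$ such that the following holds for $p\ge p_0$ and $t,t',\sigma,\sigma'\in[0,1]$.
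\begin{itemize}
\item[(a)] If $n\ge p/8$, then for every $\eta\in(0,1)$,
\[
\mathrm{TV}(P_{t,\sigma},P_{t',\sigma'})\le\eta+C_\eta\Big(\frac{n^2}{p^{3/2}}\,|\sigma^2-\sigma'^2|+\frac n{\sqrt p}\,|t-t'|\Big).
\]
\item[(b)] If $n\le p/8$ and $x$ is Gaussian, then $\mathrm{TV}(P_{0,\sigma},P_{0,\sigma'})\le Cn\,|\sigma^2-\sigma'^2|/\sqrt p$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\in[0,1]$ define
\[
T_u(w)=\frac{e^{u^2w^2/2}}{f(w)}\int_w^\infty zf(z)e^{-u^2z^2/2}\,dz .
\]
The function $T_0$ is the Stein kernel of $f$. Each $T_u$ is even, and for both links $0\le T_u(w)\le T_0(w)\le4(1+|w|)$. Since $(T_uf)'=u^2wT_uf-wf$, every smooth bounded $F$ with bounded derivative satisfies
\begin{equation}\label{eq:stein}
\E\{\eps F(\eps)\}=\E\big[T_u(\eps)\{F'(\eps)+u^2\eps F(\eps)\}\big].
\end{equation}

\emph{Step 1: smoothing the test.} Fix a test $\phi_0(X,s)\in[0,1]$, and extend it multilinearly in $s$ from $\{-1,1\}^n$ to $[-1,1]^n$. Let $S_0$ be a smooth nondecreasing function that equals the sign function outside $(-1,1)$. For small $\iota>0$ put
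\[
\phi(g)=\phi_0\big(X,S_0(g_1/\iota),\dots,S_0(g_n/\iota)\big).
\]
Then $0\le\phi\le1$, and any derivative of $\phi$ that involves $\partial_i$ vanishes unless $|g_i|<\iota$. As $\iota\to0$, $\E\phi(g)\to\E\phi_0(X,\sign g)$. Write $\Phi(\zeta)=\phi(g)$ when $X$ and the $\eps_i$ are held fixed.

For part (a), take $\tau=c_0k/n$ with $c_0\le1$, and take $\iota<\tau$. Note that $\tau\le1$. Let $\chi:\mR\to[0,1]$ be smooth, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Put
\[
\psi(g)=\chi\Big(\frac1k\sum_i\chi\Big(\frac{g_i}{2\tau}\Big)\Big).
\]
On a neighborhood of the support of $\psi$ we have $|A|\le2k$. Also $\psi=1$ if $|A'|\le k$. By Lemma~\ref{lem:mom} we can choose $c_0$, depending on $\eta$, so that $\bP(\psi<1)\le\eta/2$. It now suffices to show that $F(t,\sigma)=\E\{\psi(g)\phi(g)\}$ satisfies
\begin{equation}\label{eq:goal}
|\partial_tF|\le C\sqrt k/\tau,\qquad|\partial_\sigma F|\le C\sigma\sqrt k/\tau^2,
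\end{equation}
uniformly in $\iota$ and $\phi_0$.

\emph{Step 2: imitating the noise.} On the neighborhood just mentioned, define
\[
D=\diag\{\chi(g_i/\tau)\},\qquad S=I+D(ZZ^T-I)D,\qquad V=Z^TDS^{-1}.
\]
The matrix $S=DZZ^TD+I-D^2$ is block diagonal, equals the identity outside $A$, and satisfies $\|S^{-1}\|\le\Gamma$. The columns of $V$ outside $A$ vanish. For almost every $X$, any set of at most $2k$ rows of $Z$ is linearly independent. For such $X$, the function $\psi V$, extended by zero, is smooth in $g$ with bounded derivatives.

If $|g_j|\le\tau$, then $D_{jj}=1$, so row $j$ of $ZZ^TD$ equals row $j$ of $S$. Hence row $j$ of $ZV$ equals row $j$ of the identity. In other words, moving $\zeta$ along column $i$ of $V$ changes no $g_j$ near zero except $g_i$. We have $\nabla\Phi=Z^T\nabla\phi$ and $\nabla^2\Phi=Z^T(\nabla^2\phi)Z$, and the derivatives of $\phi$ involve only such indices $j$. Therefore
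\begin{equation}\label{eq:imitate}
V^T\nabla\Phi=\nabla\phi,\qquad V^T(\nabla^2\Phi)V=\nabla^2\phi .
\end{equation}

Let $T=\diag\{T_0(\eps_i)\}$. By \eqref{eq:stein} with $u=0$,
\[
\partial_\sigma F=\E\sum_i\eps_i\,\partial_i(\psi\phi)=\sigma\,\E\sum_iT_{ii}\,\partial_i^2(\psi\phi).
\]
The product $\partial_i\psi\,\partial_i\phi$ is identically zero, because $\partial_i\psi=0$ when $|g_i|<2\tau$. Using \eqref{eq:imitate}, we obtain
\begin{equation}\label{eq:derivs}
\begin{aligned}
\partial_\sigma F&=\sigma\,\E\langle\psi VTV^T,\nabla^2\Phi\rangle+\sigma\,\E\Big(\phi\sum_iT_{ii}\,\partial_i^2\psi\Big),\\
\partial_tF&=\E\langle\psi VX_1,\nabla\Phi\rangle+\E(\phi\,X_1^T\nabla\psi).
\end{aligned}
\end{equation}

\emph{Step 3: bounding derivatives.} Let $M=VTV^T$. Its derivatives with respect to $g_i$ vanish for $i\notin A$, so all matrices may be restricted to the indices in $A$. Let $E_i$ be the matrix whose only nonzero entry is a one in position $(i,i)$. We have $\partial_iD=\tau^{-1}\chi'(g_i/\tau)E_i$ and $\partial_iS^{-1}=-S^{-1}(\partial_iS)S^{-1}$.

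By the product rule, $\partial_iM$ is a sum of a bounded number of terms $\tau^{-1}P_1E_iP_2$, with bounded scalar coefficients. In the same way, $\partial_i\partial_jM$ is such a sum of terms
\[
\tau^{-2}P_1E_iP_2E_jP_3,\qquad\tau^{-2}P_1E_jP_2E_iP_3,\qquad\tau^{-2}1\{i=j\}P_1E_iP_2 .
\]
The matrices $P_l$ do not depend on $i$ or $j$. In each term, exactly one of them contains the factor $T_{AA}$. Since $\|T_{AA}\|_F^2\le Ck\Gamma$, that one has Frobenius norm at most $\Gamma^C\sqrt k$. The others have spectral norm at most $\Gamma^C$. Here the exponent is an absolute constant. Now
\begin{align*}
\sum_i\|P_1E_iP_2\|_F^2&=\sum_i\|(P_1)_{\cdot i}\|^2\,\|(P_2)_{i\cdot}\|^2,\\
\sum_{i,j}\|P_1E_iP_2E_jP_3\|_F^2&=\sum_{i,j}\|(P_1)_{\cdot i}\|^2\,(P_2)_{ij}^2\,\|(P_3)_{j\cdot}\|^2 .
\end{align*}
Each sum is at most the squared Frobenius norm of any one chosen factor times the squared spectral norms of the others. Hence
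\[
\|\nabla_g^lM\|_F\le\Gamma^C\sqrt k\,\tau^{-l},\qquad l=0,1,2 .
\]
The same argument, with $(X_1)_A$ in place of $T_{AA}$, gives this bound for $VX_1$ and $l=0,1$.

The derivatives of $\psi$ involve only indices in $A'$, and
\[
|\partial_i\psi|\le\frac C{k\tau},\qquad|\partial_i\partial_j\psi|\le\frac C{k^2\tau^2}+\frac{C\,1\{i=j\}}{k\tau^2}.
\]
So $\|\nabla_g^l\psi\|_F\le C\Gamma\tau^{-l}$ for $l\le2$. The last terms in the two lines of \eqref{eq:derivs} are at most $C\sigma\,\E\Gamma/\tau^2$ and $C\,\E\Gamma/\tau$ in absolute value.

Passing from derivatives in $g$ to derivatives in $\zeta$ costs a factor $\|Z_{A'}\|\le\Gamma$ for each derivative. Apply Lemma~\ref{lem:ibp} to $\psi M$ and $\psi VX_1$, conditionally on $X$ and the $\eps_i$. Then average, using Jensen's inequality and Lemma~\ref{lem:mom}. Since $\tau\le1$, this proves \eqref{eq:goal} and hence (a).

\emph{Step 4: part (b).} Here no cutoff is needed. Let $\Lambda=ZZ^T$ and $V=Z^T\Lambda^{-1}$, so that $ZV=I$ and \eqref{eq:imitate} holds. Now let $T=\diag\{T_\sigma(\eps_i)\}$. By \eqref{eq:stein} with $u=\sigma$,
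\[
\partial_\sigma\E\phi(g)=\sigma\,\E\sum_iT_{ii}\,(\partial_i^2\phi+\sigma\eps_i\,\partial_i\phi).
\]
Substitute $\sigma\eps_i=g_i-(Z\zeta)_i$ and integrate by parts in $\zeta$. This gives
\[
\partial_\sigma\E\phi(g)=\sigma\,\E\langle T(I-\Lambda),\nabla^2\phi\rangle+\sigma\,\E\sum_iT_{ii}\,g_i\,\partial_i\phi .
\]
Since $|g_i\partial_i\phi|\le C1\{|g_i|<\iota\}$, the integral of the last term over $\sigma$ tends to zero with $\iota$.

For the first term, apply Lemma~\ref{lem:ibp} to the symmetric part of $VT(I-\Lambda)V^T$, which does not depend on $\zeta$. The term is at most
\[
\sqrt2\,\sigma\,\E\{\|\Lambda^{-1}\|\,\|T(I-\Lambda)\|_F\}\le C\sigma n/\sqrt p
\]
in absolute value. Here we used Lemma~\ref{lem:mom}, the independence of $T$ and $\Lambda$, and $\E\|I-\Lambda\|_F^2=n(n+1)/d$. Integration over $\sigma$ proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper} under (C1)}]
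Let $b=\widehat b/\|\widehat b\|$. With probability at least $1-\alpha/2$, $\|b-\theta\|\le C\nu$. This follows from Lemma~\ref{lem:pilot} for small $\nu$, and is trivial otherwise. Condition on such a pilot sample. Note that $n_1-p\asymp n$.

Choose a unit vector $b'\perp b$ such that $\theta$ lies in the span of $b$ and $b'$. Put $t=x^Tb$ and $t'=x^Tb'$. If $e\ne0$, then $|t|\le C\nu(|t|+|t'|+|\eps|)$. For small $\nu$ this forces $|t|\le2C\nu(|t'|+|\eps|)$. The variable $t$ has a bounded density and is independent of $(t',\eps)$. Hence
\begin{equation}\label{eq:emom}
\E\{e^2(1+t^2+t'^2)\}\lesssim\nu,\qquad\E|et|\lesssim\nu^2,\qquad\E(e^2t^2)\lesssim\nu^3 .
\end{equation}
These bounds are trivial when $\nu$ is not small.

By \eqref{eq:chow}, $\Delta:=\E(ex)=m(\sigma^2)\theta-m_0b$, and $\|\Delta\|\lesssim\nu$. The residual $r=e-x^T\Delta$ is a function of $(t,t',\eps)$. It satisfies $\E(rx)=0$ and $\E\{r^2(1+t^2+t'^2)\}\lesssim\nu$. Expanding $\|m_0b+\Delta\|^2$ gives the exact identity
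\begin{equation}\label{eq:identity}
m(\sigma^2)^2=m_0^2+2m_0\E(et)+\E(e^2-r^2).
\end{equation}
We have $\|\widehat b\|/\widehat\varsigma=1+\OP(n^{-1/2})$ and $e^2-r^2=2e\,x^T\Delta-(x^T\Delta)^2$. By \eqref{eq:emom} and Chebyshev's inequality,
\begin{equation}\label{eq:linear}
\begin{aligned}
\bP_1(e\,x^T\widehat b)/\widehat\varsigma&=\E(et)+\OP(\nu^{3/2}/\sqrt n),\\
\bP_1(e^2-r^2)&=\E(e^2-r^2)+\OP(\nu^{3/2}/\sqrt n).
\end{aligned}
\end{equation}

For the rest of this proof, $X$ is the design matrix of the main sample and $\mathbf r$ is the vector of the $r_i$. Let $\Pi$ be the projection of $\mR^{n_1}$ on the span of $Xb$ and $Xb'$. The moment bounds for $r$ give $\|\mathbf r\|^2=\OP(n\nu)$ and $\|\Pi\mathbf r\|^2=\OP(\nu)$.

In an orthonormal basis that extends $(b,b')$, the other $p-2$ columns of $X$ are standard Gaussian and independent of $(\Pi,\mathbf r)$. Hence $\mathrm{RSS}=\|(I-\Pi)\mathbf r\|^2\,\Xi$, where $\Xi$ has the Beta law with parameters $(n_1-p)/2$ and $(p-2)/2$. When $p=2$ we take $\Xi=1$. The mean of $\Xi$ is $(n_1-p)/(n_1-2)$, and its variance is at most $Cp/n^2$. Therefore
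\[
\frac{\mathrm{RSS}}{n_1-p}=\bP_1r^2+\OP(\nu\sqrt p/n).
\]
Since $p/n\le\nu$, the error is $\OP(\nu^{3/2}/\sqrt n)$. Together with \eqref{eq:identity}, \eqref{eq:linear} and \eqref{eq:inv}, this proves the bound for $\widehat v$.

Next, $a^T(\widehat\Delta-\Delta)=w^T\mathbf r$, where $w=X(X^TX)^{-1}a$. The variable $\|w\|^2$ has the law of $\|a\|^2/\chi^2_{n_1-p+1}$, so $\|w\|=\OP(\|a\|/\sqrt n)$. Thus $w^T\Pi\mathbf r=\OP(\|a\|\sqrt{\nu/n})$.

Given $Xb$, $Xb'$ and $\mathbf r$, the law of $X$ is invariant under orthogonal maps of $\mR^{n_1}$ that fix $Xb$ and $Xb'$. The vector $w$ is equivariant under these maps. So $(I-\Pi)w$ is spherically symmetric in a space of dimension $n_1-2$, and
\[
w^T(I-\Pi)\mathbf r=\OP(\|w\|\,\|\mathbf r\|/\sqrt n)=\OP(\|a\|\sqrt{\nu/n}).
\]
It follows that
\[
a^T(m_0\widehat b/\widehat\varsigma+\widehat\Delta)=m(\sigma^2)\,a^T\theta+\OP\big(\|a\|\sqrt{\nu/n}+|a^Tb|/\sqrt n\big).
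\]
Finally, $|a^Tb|\le|a^T\theta|+C\nu\|a\|$, $m(\widehat v)=m(\sigma^2)+\OP(n^{-1/2})$ and $\nu\le2$. This gives the second bound in \eqref{eq:upper}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper} under (C2)}]
Here $\nu\le3h^2$ and $h^3=n^{-1/2}$. Condition on a pilot sample as in Lemma~\ref{lem:pilot}, so that $\|\widehat b\|\asymp1$. Write $x=z+t\widehat\gamma$ with $t=x^T\widehat b$. For $d\perp\widehat\gamma$ we have $x^Td=z^Td$, so $H$ depends only on the $z_i$, $i\in\mathcal I$. Moreover,
\[
s=\sign(t+U),\qquad U=\mu+\sigma\eps/\lambda,\qquad\mu=z^T\delta=x^T\delta .
\]
Thus $e=2\sign(U)$ if $t$ lies between $0$ and $-U$, and $e=0$ otherwise. With probability tending to one, $N\asymp nh$. Condition on such a set $\mathcal I$. The observations in $\mathcal I$ are then independent and identically distributed, and their covariates are sub-Gaussian by Lemma~\ref{lem:reg}(b).

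\emph{Conditional moments.} Below, $L\ge1$ denotes a function of $z$ whose moments of every order, given $|t|\le h$, are bounded. It may change from line to line, and $L_i=L(z_i)$.

Let $\pi(t\mid z)$ be the density of $t$ given $z$ and $|t|\le h$, and let $\xi=\widehat\gamma^T\nabla\Psi(z)$. Taylor's theorem gives
\[
2h\,\pi(t\mid z)=e^{-t\xi+O(h^2)}\,\frac{h\xi}{\sinh(h\xi)},\qquad|t|\le h .
\]
So $|2h\pi(t\mid z)-1|\le Ce^{2|\xi|}(|t|+h^2)$. The variable $\xi$ is within $4Kh$ of $\widehat\gamma^T\nabla\Psi(x)$, which is a Lipschitz function of $x$ with mean zero. By Lemma~\ref{lem:reg}(b), $\xi$ and $\mu/\nu$ are sub-Gaussian given $|t|\le h$. Hence
\[
|2h\pi(t\mid z)-1|\le L(|t|+h^2),\qquad\E(|U|^j\mid z)\le L\nu^j\quad(j\le4).
\]

If $2h\pi$ were exactly one, the means of $Y$ and $W$ given $(z,\eps)$ would be $\sign(U)\min(|U|,h)$ and $\min(U^2,h^2)$. These differ from $U$ and $U^2$ by at most $|U|^3/h^2$ and $U^4/h^2$. Put $v_0=\sigma^2\Var(\eps)/\lambda^2$. Using $\nu\le3h^2$, we obtain
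\begin{equation}\label{eq:pseudo}
\begin{aligned}
|\E(Y\mid z)-\mu|&\le L\nu h^2,&\qquad\E(Y^2\mid z)&\le Lh\nu,\\
|\E(W\mid z)-\mu^2-v_0|&\le L\nu^2h^2,&\E(W^2\mid z)&\le Lh\nu^3 .
\end{aligned}
\end{equation}

\emph{The local design.} Since $\widehat\gamma^T\widehat b=1$ and $\|\widehat\gamma\|\|\widehat b\|\le C$, each unit $d\perp\widehat\gamma$ is at distance at least $c$ from the line spanned by $\widehat b$. So $\Var(x^Td\mid t)\ge c$. The sample second moment matrix of $N\ge p$ sub-Gaussian vectors is within $\OP(\sqrt{p/N})$ of its mean \citep[Remark 5.40]{vershynin2010}, and $p/N\to0$. With probability tending to one, therefore,
\begin{equation}\label{eq:gram}
\sum_{\mathcal I}(x_i^Td)^2\ge cN\|d\|^2\qquad\text{for all }d\perp\widehat\gamma .
\end{equation}
On this event $H$ has rank $p-1$ and $H_{ii}\le C\|x_i\|^2/N$. Hence $\sum H_{ii}L_i^2=\OP(p)$.

For independent random vectors $u_i\in\mR^p$,
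\[
\E\Big\|\sum u_iu_i^T\Big\|\le C\Big\|\sum\E u_iu_i^T\Big\|+C\log(2p)\,\E\max_i\|u_i\|^2
\]
\citep{tropp2016}. Take $u_i=\sqrt{L_i}\,x_i$. By a tenth moment bound, the last term is at most $CpN^{1/10}\log(2p)\lesssim N$. So $\|\sum L_ix_ix_i^T\|=\OP(N)$.

\emph{The bound for $\widehat v$.} Let $\bar Y_i=\E(Y_i\mid z_i)=\mu_i+r_i$ and $\bar W_i=\E(W_i\mid z_i)$. Put $\widetilde Y_i=Y_i-\bar Y_i$ and $\widetilde W_i=W_i-\bar W_i$. As vectors in $\mR^{\mathcal I}$, $H\mu=\mu$ and $\|r\|^2=\OP(N\nu^2h^4)$. Given the $z_i$, the numerator of $Q$ has mean
\[
r^T(I-H)r+\sum_i(1-H_{ii})(\bar W_i-\bar Y_i^2)=(N-p+1)v_0+\OP(N\nu^2h^2).
\]
Its deviation from this mean is
\[
\sum_i(1-H_{ii})\widetilde W_i-2\sum_i\{\mu_i+(Hr)_i-H_{ii}\bar Y_i\}\widetilde Y_i-\sum_{i\ne j}H_{ij}\widetilde Y_i\widetilde Y_j .
\]
We bound the three conditional variances using \eqref{eq:pseudo}. The first is $\OP(Nh\nu^3)$. The second has the same order, because
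\[
\sum_iL_i(Hr)_i^2\le\|r\|^2\max_iL_i=\OP(N^{3/2}\nu^2h^4)=\OP(N\nu^2).
\]
The third is at most
\[
2h^2\nu^2\sum_{i,j}H_{ij}^2L_iL_j\le2h^2\nu^2\sum_iH_{ii}L_i^2=\OP(h^2\nu^2p).
\]
Dividing by $N-p+1\asymp nh$ gives
\[
Q-v_0=\OP\Big(\nu^2h^2+\frac{\nu^{3/2}}{\sqrt n}+\frac{\nu\sqrt p}n\Big)=\OP\Big(\frac{\nu^{3/2}}{\sqrt n}\Big).
\]
Since $\lambda\|\widehat b+\delta\|=1$, we have $\lambda\widehat\varsigma=1+\OP(\nu+n^{-1/2})$. As $n\nu^3\lesssim1$, this is $1+\OP\{(n\nu)^{-1/2}\}$. The bound for $\widehat v$ follows, because $\sigma\le\nu$.

\emph{The bound for $\widehat\theta$.} By \eqref{eq:gram}, $a^T(\widehat\delta-\delta)=\sum_i(x_i^Td_0)(r_i+\widetilde Y_i)$, where $d_0\perp\widehat\gamma$ depends only on the $z_i$ and $\|d_0\|\le C\|a\|/N$. By the Cauchy--Schwarz inequality, the part involving $r$ is $\OP(\|a\|\nu h^2)$. The other part has conditional variance at most
\[
h\nu\,\|d_0\|^2\,\Big\|\sum L_ix_ix_i^T\Big\|=\OP(\|a\|^2\nu/n).
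\]
Both parts are thus $\OP(\|a\|\sqrt{\nu/n})$. The identity
\[
a^T\widehat\theta-a^T\theta=\frac{a^T(\widehat\delta-\delta)}{\widehat\varsigma}+a^T\theta\Big(\frac1{\lambda\widehat\varsigma}-1\Big)
\]
completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:largep} and~\ref{thm:lower}}]
We start with the upper bound in Theorem~\ref{thm:largep}. Hoeffding's decomposition gives $\Var(\widehat q_U)\le4/n+2p/\{n(n-1)\}\lesssim p/n^2$. By \eqref{eq:inv}, $\mathcal V(\widehat q_U)/\sigma^2=1+\OP(R^2\sqrt p/n)$. This suffices when $R^2\sqrt p/n$ is small. Otherwise use the constant estimator $R$.

The lower bounds use Le Cam's method. Suppose two priors each give mass at least $15/16$ to a subset of \eqref{eq:class}, and the values of the target on the two subsets are more than $2r$ apart. Suppose also that the two laws of the data are within $1/4$ in total variation. Then any estimator errs by more than $r$, at some point of \eqref{eq:class}, with probability at least $(1-1/4-1/8)/2>\alpha$.

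\emph{Parametric comparisons.} Let $F_\eps$ be the distribution function of $\eps$, and put $J=f^2/\{F_\eps(1-F_\eps)\}$. For both links, $\int(1+w^2)J(w)\,dw<\infty$. When $\|\beta\|\asymp R$, the index $x^T\beta$ has density at most $C/R$. By Lemma~\ref{lem:reg}(b), $\E(x_1^2\mid x^T\beta)\le C\{1+(x^T\beta)^2\}$. So the Fisher information per observation is at most $C/R$ along each of the paths
\[
u\mapsto(1+u)(B/2,R,0,\dots,0),\quad0\le u\le1/4,\qquad\qquad u\mapsto(u,R,0,\dots,0),\quad0\le u\le B .
\]
Moving a distance $u$ along either path changes the law of the data by at most $Cu\sqrt{n/R}$ in total variation. With $\rho_1=\min(1,\sqrt{R/n})$, this gives
\begin{equation}\label{eq:param}
\Ls\gtrsim R\rho_1,\qquad\Lc\gtrsim B\rho_1,\qquad\Lc\gtrsim\min(B,\sqrt{R/n}).
\end{equation}

\emph{Changing the scale.} Put
\[
\rho_2=\min\Big\{1,\ \frac{R^2\sqrt p}n\min\Big(1,\frac pn\Big)\Big\}.
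\]
First suppose $\rho_2\le C_2/\sqrt p$, where $C_2\ge\sqrt{p_0}$ is a large constant chosen below. This includes the case $p<p_0$. If $Rp\ge n$, then $p^{-1/2}\le\sqrt{R/n}$. If $Rp<n$, then $\rho_2\le\sqrt{R/n}\,(Rp/n)^{3/2}\le\sqrt{R/n}$. Either way $\rho_2\lesssim\rho_1$, so \eqref{eq:param} already gives
\begin{equation}\label{eq:scale}
\Ls\gtrsim R\rho_2,\qquad\Lc\gtrsim B\rho_2 .
\end{equation}

Now suppose $\rho_2>C_2/\sqrt p$. Use the priors \eqref{eq:prior} with $\sigma=1/R$ and $\sigma'=\sigma/(1+u)$, where $u=c\rho_2\le1/4$. With probability at least $15/16$, $\|\zeta\|/\sqrt d$ is within $C_0/\sqrt p$ of one. We may assume that $C_0/\sqrt{p_0}\le1/10$. On this event, both priors satisfy \eqref{eq:class} whenever $0\le t\le B/(2R)$.

Take $t=0$. By Lemma~\ref{lem:tv} with $\eta=1/8$, the total variation distance is at most $1/4$ for small $c$. The signal strengths differ by at least $R(u-3C_0/\sqrt p)$, which is at least $Ru/2$ once $C_2\ge6C_0/c$. This proves the first bound in \eqref{eq:scale} for all $n$ and $p$. Together with \eqref{eq:param}, it gives the lower bounds for $\Ls$ in both theorems.

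When $n\ge p$, take instead $t=B/(2R)$ in both priors. Lemma~\ref{lem:tv}(a) applies again, and the two values of $\beta_1$ differ by $Bu/2$. This proves the second bound in \eqref{eq:scale} for $n\ge p$.

\emph{Changing one coefficient.} Let $n\ge p\ge p_0$ and $\sigma=1/R$. Compare $t=0$ with $t'=c\min(B/R,\sqrt p/n)$. Lemma~\ref{lem:tv}(a) gives
\[
\Lc\gtrsim\min(B,\ R\sqrt p/n).
\]
For $p<p_0$ this bound follows from \eqref{eq:param}: use its third inequality if $R\le n$, and its second if $R>n$. The largest of our lower bounds for $\Lc$ has the order \eqref{eq:coef}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:minimax} and~\ref{cor:ci}}]
When $\sigma\asymp1/R$,
\begin{equation}\label{eq:convert}
\frac1{\sqrt{n\nu}}\le\frac{\nu^{3/2}}{\sigma^2\sqrt n}\asymp\rho,\qquad
\frac1\sigma\sqrt{\frac\nu n}\asymp\sqrt{\frac Rn}+\frac{R\sqrt p}n .
\end{equation}
If $\rho\le c$, Theorem~\ref{thm:upper} and \eqref{eq:convert} show that $\widehat v^{-1/2}$ and $\widehat\theta_1/\sqrt{\widehat v}$ attain the rates in Corollary~\ref{cor:minimax}. If $\rho>c$, the constant estimators $R$ and $0$ attain them. The lower bounds are Theorem~\ref{thm:lower}.

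For Corollary~\ref{cor:ci}, choose $C'$ so that $\widehat a/C'\le|a|_*\le C'\widehat a$ with probability at least $1-\alpha$. This is possible by the $\chi^2$ law used above under (C1), and by the bound for the sample second moment matrix under (C2). When this event and \eqref{eq:upper} both hold, the true pair $(a^T\theta,\sigma^2)$ is admissible. This proves coverage.

On the same event, let $(u,v)$ be any admissible pair and put $\nu_v=\sqrt v+p/n$. Then
\[
|v-\sigma^2|\le C(\nu_v^{3/2}+\nu^{3/2})/\sqrt n .
\]
If $\sqrt v>2\nu$, this implies $v\lesssim v^{3/4}/\sqrt n$, so $\sqrt v\lesssim1/n\le\nu$. Hence $\nu_v\lesssim\nu$ in all cases, and $|v/\sigma^2-1|\lesssim\rho$. For small $\rho$ it follows that $\nu_v\asymp\nu$. The second admissibility condition and \eqref{eq:convert} then give
\[
|u-a^T\theta|\lesssim|a|_*\sqrt{\nu/n}+|a^T\theta|\,\rho .
\]
Dividing by $\sqrt v$ and using \eqref{eq:convert} once more bounds $|u/\sqrt v-a^T\beta|$ as claimed.
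\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert and Anderson(1984)]{albert1984}
Albert, A. and Anderson, J.~A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71(1):1--10.

\bibitem[Balcan et~al.(2012)]{balcan2012}
Balcan, M.-F., Blais, E., Blum, A., and Yang, L. (2012). Active property testing. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Cai et~al.(2023)]{cai2023}
Cai, T.~T., Guo, Z., and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{Journal of the American Statistical Association}, 118:1319--1332.

\bibitem[Cand\`es and Sur(2020)]{candes2020}
Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{The Annals of Statistics}, 48(1):27--42.

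\bibitem[Chardon et~al.(2024)]{chardon2024}
Chardon, H., Lerasle, M., and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

\bibitem[Chen and Mazumdar(2026)]{chen2026}
Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\bibitem[Hsu and Mazumdar(2023)]{hsu2024}
Hsu, D. and Mazumdar, A. (2023). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

\bibitem[Kline et~al.(2020)]{kline2020}
Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica}, 88(5):1859--1898.

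\bibitem[Kong and Valiant(2018)]{kong2018}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Kuchelmeister and van~de Geer(2023)]{kuchel2024}
Kuchelmeister, F. and van~de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

\bibitem[Ledoux(2001)]{ledoux2001}
Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem[Lewbel(2000)]{lewbel2000}
Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics}, 97(1):145--177.

\bibitem[Nourdin and Peccati(2012)]{nourdin2012}
Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

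\bibitem[Plan and Vershynin(2013)]{plan2013}
Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. \emph{Communications on Pure and Applied Mathematics}, 66(8):1275--1297.

\bibitem[Saumard and Wellner(2014)]{saumard2014}
Saumard, A. and Wellner, J.~A. (2014). Log-concavity and strong log-concavity: A review. \emph{Statistics Surveys}, 8:45--114.

\bibitem[Tropp(2016)]{tropp2016}
Tropp, J.~A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser.

\bibitem[van~de Geer et~al.(2014)]{vdg2014}
van~de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{The Annals of Statistics}, 42(3):1166--1202.

\bibitem[Vershynin(2010)]{vershynin2010}
Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

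\bibitem[Xia et~al.(2020)]{xia2020}
Xia, L., Nan, B., and Li, Y. (2020). A revisit to de-biased lasso for generalized linear models. arXiv:2006.12778.

\end{thebibliography}

\end{document}
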